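# On the Average Gradient Norm as the Sample Complexity Exponent of Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian bounds can trade a Lipschitz constant for an on-average gradient norm, but they keep a KL term that the gradient does not control. We show that an on-average gradient norm does determine the number of samples needed for learning, provided that it is measured on the map that generates the data. Each class is a Gaussian mixture $T(z)+\sigma\xi$ in $\mathbb R^d$ with a continuum of components. The generator $T$ is unknown and of unlimited size, and only the $L^r$ average $G$ of its gradient norm is bounded, for some $r\ge1$. Let $g=G^2/(\sigma^2\epsilon^{2/r})$ lie in $[1,d]$. We prove that the logarithm of the sample size needed to come within $\epsilon$ of the Bayes risk is $g$, up to factors and terms polylogarithmic in $d/\epsilon$. The upper bound also holds for learning the distribution in total variation, and it yields a single prior whose KL term is bounded through the gradient norm alone. A small gradient norm of the classifier gives no such guarantee.

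## 1 Introduction

The worst-case gradient of a deep net can be exponential in its depth even when its typical gradient is moderate. Bartlett et al. (2017) therefore asked for generalization bounds in terms of averaged quantities. Gat et al. (2022) gave a PAC-Bayesian answer. Using the Gaussian log-Sobolev inequality in input space, they bounded the log-moment generating function by the on-average loss and the on-average gradient norm. Their data have one Gaussian per label, and their loss is balanced across labels. They motivate this model by the expressive power of mixtures with unlimited components, and they leave the KL term to future work. The underlying question thus remains: does an on-average gradient norm, with no other capacity control, make such mixtures learnable?

We answer this question by placing the gradient norm on the generator of the data. Given a label $y$, the input is

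$$x=T_y(z)+\sigma\xi,\qquad z,\xi\sim\mathcal N(0,I_d)\ \text{independent}. \tag{1}$$

The maps $T_y$ belong to no parametric family, and the component means may fill a set of full dimension. Covering that set gives only a sample size exponential in $d$.

We first show that under a strong Poincaré inequality the Bayes denoiser is nearly a polynomial, so that logarithmically many moments determine the mixture (Lemmas 3.1 and 3.2). We then let these moments vary over the latent space (Lemma 3.3). The main obstacle is that an average gradient bound gives no Poincaré inequality: a thin set of steep points can separate nearby latents with distant images. We restore the inequality by trimming (Lemma 3.4). Trimming in turn destroys the smooth dependence of the moments on the latent point, and we repair this at a second, finer scale (Theorem 3.6).

**Our contributions:** (1) We bound the metric entropy of the model (1) by an on-average gradient norm. The dimension enters only through logarithms in the exponent. This gives a prior whose KL term is controlled by the gradient norm, with no label balance assumption (Theorems 3.6 and 3.7). (2) We prove a matching lower bound for every $r\in[1,\infty]$. With $g\in[1,d]$ as in the abstract and $\Lambda=\log(2dg/\epsilon)$, the optimal sample size $m^*$ for two classes satisfies

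$$c\,g/\Lambda^{2}-C\Lambda\;\le\;\log m^*\;\le\;C\,g\,\Lambda^6$$

(Corollary 4.3). (3) We show that superpolynomially many samples are needed even for constant $g$, and even when an accurate classifier with vanishing gradient norm exists (Theorem 4.4). (4) We give a quasi-polynomial bound for every log-Sobolev mixing measure, with no generator, when the noise variance exceeds its constant by a logarithmic factor (Theorem 3.5).

## 2 Background

The training set $S$ consists of $m$ independent draws from a distribution $D$ on $\mathbb R^d\times\{1,\dots,k\}$. We write $L_D(w)$ and $L_S(w)$ for the true and empirical zero-one risks of a classifier $w$, and $L_D^*$ for the Bayes risk.

The norm $|\cdot|$ is Euclidean, also on tensors, and $\|\cdot\|$ is the operator norm. We set $\gamma_s=\mathcal N(0,sI_d)$ and $\gamma=\gamma_1$. Nets are taken in the total variation distance $\mathrm{TV}$. The letters $c,C$ denote positive universal constants.

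### 2.1 PAC-Bayesian bounds

Two standard results turn a net into a statistical guarantee.

**Theorem 2.1** (Alquier et al., 2016, with Hoeffding's lemma). *Fix a prior $p$ and $\lambda>0$. With probability at least $1-\delta$, every posterior $q$ satisfies*
$$\mathbb E_{w\sim q}L_D(w)\le \mathbb E_{w\sim q}L_S(w)+\frac{\lambda}{8m}+\frac{KL(q\|p)+\log(1/\delta)}{\lambda}.$$
*The Gibbs posterior $\hat q\propto p\,e^{-\lambda L_S}$ minimizes the right-hand side.*

**Theorem 2.2** (Yatracos, 1985). *Given $M$ distributions, one of which is within $\epsilon$ of $D$, the minimum distance estimate selects $\hat D$ with $\mathrm{TV}(D,\hat D)\le3\epsilon+C\sqrt{\log(2M/\delta)/m}$, with probability at least $1-\delta$.*

### 2.2 Measure concentration in high dimension

The Poincaré constant $C_P(\nu)$ is the least $A$ such that $\mathrm{Var}_\nu f\le A\,\mathbb E_\nu|\nabla f|^2$ for all smooth $f$. We use the following facts (Bakry et al., 2014).

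- The log-Sobolev inequality $\mathrm{Ent}_\nu f^2\le2A\,\mathbb E_\nu|\nabla f|^2$ implies $C_P(\nu)\le A$.
- If $C_P(\nu)$ is finite, then all moments of $\nu$ are finite.
- $C_P$ is subadditive under convolution and does not increase under 1-Lipschitz maps.
- If $\mathbb E_\nu|f-\mathrm{med}f|\le A\,\mathbb E_\nu|\nabla f|$ for all Lipschitz $f$, then $C_P(\nu)\le4A^2$ (Cheeger's inequality).

**Theorem 2.3** (Bakry and Ledoux, 1996). *Let $\rho$ have density $e^{-V}$, where $V(z)-|z|^2/(2\tau^2)$ is convex. Then $\mathbb E_\rho|f-\mathrm{med}f|\le\tau\sqrt{\pi/2}\;\mathbb E_\rho|\nabla f|$ for locally Lipschitz $f$.*

We write $\omega(t)=\min(t,1-t)$ and record a consequence.

**Lemma 2.4.** *Let $\rho$ be as above and let $u:\mathbb R^d\to[0,1]$ be measurable. Partition $\mathbb R^d$ into $A_0\subseteq\{u\le\frac12\}$, $A_1\subseteq\{u\ge\frac12\}$ and $B$. If a locally Lipschitz function $\chi$ equals $0$ on $A_0$ and $1$ on $A_1$, then*
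$$\omega(\mathbb E_\rho u)\le\mathbb E_\rho\,\omega(u)+\rho(B)+\tau\sqrt{\pi/2}\;\mathbb E_\rho\big[|\nabla\chi|\mathbf 1_B\big].$$

*Proof.* By symmetry assume $\rho(A_1)\le\rho(A_0)$. Then $\rho(A_1)\le\mathbb E|\chi-\mathrm{med}\chi|$ and $\mathbb Eu\le\mathbb E\,\omega(u)+\rho(B)+\rho(A_1)$. Apply Theorem 2.3, noting that $\nabla\chi=0$ almost everywhere outside $B$. ∎

The last tool combines the innovations representation and Girsanov's theorem (Liptser and Shiryaev, 2001, Chapter 7) with Pinsker's inequality.

**Theorem 2.5.** *Let $V$ be a bounded random vector, let $(B_t)$ be an independent Brownian motion, and set $X_t=tV+B_t$. For a bounded measurable drift $b$, let $\mathcal Q_b$ be the law at time one of the solution of $dY_t=b_t(Y_t)dt+dB_t$, $Y_0=0$. Then*
$$\mathrm{TV}(\mathrm{Law}(X_1),\mathcal Q_b)^2\le\frac14\int_0^1\mathbb E\big|\mathbb E[V\mid X_t]-b_t(X_t)\big|^2dt.$$

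## 3 PAC-Bayesian bounds with the gradient norm of the generator

A generator is a locally Lipschitz map $T:\mathbb R^d\to\mathbb R^d$ with $|\mathbb ET(z)|\le\sigma d$. Unequal latent and input dimensions, or a larger mean, are handled by padding to a larger $d$. We measure $T$ by its gradient norm averaged over the worst $\epsilon$-fraction of latents:
$$J_\epsilon(T)=\sup_{A:\,\gamma(A)\ge\epsilon}\mathbb E\big[\|\nabla T(z)\|\ \big|\ z\in A\big].$$
Hölder's inequality gives, for every $r\ge1$,
$$J_\epsilon(T)\le\epsilon^{-1/r}\big(\mathbb E\|\nabla T\|^r\big)^{1/r}. \tag{2}$$
For $g\ge1$ and $\epsilon\in(0,\frac12]$, let $\mathcal M(g,\epsilon)$ be the set of laws of $T(z)+\sigma\xi$ with $J_\epsilon(T)^2\le g\sigma^2$.

All proofs take $\sigma=1$, by scaling. Throughout this section,
$$\Lambda=\log\frac{2dg}\epsilon,\qquad R=\frac{4d\sqrt g}{\epsilon},\qquad n=\Big\lceil\log\frac R\epsilon\Big\rceil,\qquad s=\frac1{64\pi\kappa_0^2(n+1)},\qquad \eta=e^{-C_1\Lambda^2}.$$
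Here $\kappa_0=20000$, and $C_1$ is a large universal constant fixed in Lemma 3.3. Both $n$ and $\log R$ are at most $C\Lambda$. We denote by $B_R$ the centered closed ball of radius $R$, and set
$$\mathcal P=\Big\{\text{laws }\nu\text{ on }B_R:\ C_P(\nu*\gamma_s)\le\frac1{32(n+1)}\Big\}.$$

**1) Poincaré inequality to identify a mixture from its moments:** The first lemma says that a test function orthogonal to low-degree polynomials is almost blind to the signal.

**Lemma 3.1.** *Let $U$ have Poincaré constant $\theta^2\le1/(16(n+1))$, let $Z\sim\gamma$ be independent of $U$, and set $X=U+Z$. If $f(X)\in L^2$ is orthogonal to all polynomials in $X$ of degree at most $n$, then*
$$\|\mathbb E[f(X)\mid U]\|_2\le3^{-n-1}\|f(X)\|_2 .$$

*Proof.* Normalize $\|f(X)\|_2=1$ and let $F(u)=\mathbb Ef(u+Z)$. Since $f$ is square integrable under some translate of $\gamma$, the function $F$ is finite and smooth. Define the symmetric Hermite and Appell tensors by the formal series
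$$e^{\langle t,z\rangle-|t|^2/2}=\sum_j\frac{\langle H_j(z),t^{\otimes j}\rangle}{j!},\qquad \frac{e^{\langle t,u\rangle}}{\mathbb Ee^{\langle t,U\rangle}}=\sum_j\frac{\langle A_j(u),t^{\otimes j}\rangle}{j!}.$$
Then $\nabla^jF(u)=\mathbb E[f(u+Z)H_j(Z)]$. By Bessel's inequality,
$$\beta_j:=\big(\mathbb E|\nabla^jF(U)|^2/j!\big)^{1/2}\le1 .$$

For $i\ge1$ we have $\mathbb EA_i(U)=0$. For a symmetric tensor $B$ with slices $B_a$ we also have $\partial_a\langle B,A_i\rangle=i\langle B_a,A_{i-1}\rangle$. Iterating the Poincaré inequality gives $\|\langle B,A_i(U)\rangle\|_2\le i!\,\theta^i|B|$. By duality and one more use of that inequality, every smooth scalar $\psi$ satisfies
$$|\mathbb E[A_i(U)\psi(U)]|\le i!\,\theta^{i+1}\|\nabla\psi(U)\|_2,\qquad i\ge1. \tag{3}$$

The product of the two series depends on $(u,z)$ only through $u+z$. Hence $\sum_{i=0}^j\binom ji\mathrm{Sym}(A_i(U)\otimes H_{j-i}(Z))$ is a polynomial of degree $j$ in $X$. For $j\le n$, orthogonality gives
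$$\mathbb E\nabla^jF(U)=-\sum_{i=1}^j\binom ji\,\mathrm{Sym}\,\mathbb E\big[A_i(U)\otimes\nabla^{j-i}F(U)\big].$$
We bound the right-hand side by applying (3) to each entry of $\nabla^{j-i}F$ and summing squares. We bound the variance of $\nabla^jF(U)$ by the Poincaré inequality, which contributes the term $i=0$ below. This yields
$$\beta_j\le\sum_{i=0}^j\theta^{i+1}\sqrt{\frac{(j-i+1)\,j!}{(j-i)!}}\;\beta_{j+1-i}\le\sum_{i=0}^j4^{-i-1}\beta_{j+1-i}.$$
Thus $\max_{i\le j}\beta_i\le\frac13\max_{i\le j+1}\beta_i$ for every $j\le n$, and so $\beta_0\le3^{-n-1}$. ∎

**Lemma 3.2.** *Let $\nu,\nu'\in\mathcal P$, and suppose that their moments of each multi-index $|\alpha|\le2n$ differ by at most $\Delta$. Then*
$$\mathrm{TV}(\nu*\gamma,\nu'*\gamma)\le\epsilon+e^{C\Lambda^2}\sqrt\Delta .$$

*Proof.* For $V\sim\nu$ and $t\in(0,1]$, let $W=\sqrt t\,V+Z$. Let $Q_t$ minimize $\mathcal R_\nu(Q)=\mathbb E|V-Q(W)|^2$ over vector polynomials of degree at most $n$, and define $Q_t'$ likewise for $\nu'$. Their coefficients are continuous in $t$.

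With independent standard Gaussians, write $W=U+\sqrt{1-s}\,Z_1$, where
$$U=\sqrt t\,(V+\sqrt s\,Z_2)+\sqrt{(1-t)s}\,Z_3 .$$
Then $U$ has Poincaré constant at most $1/(32(n+1))$, so Lemma 3.1 applies to $W/\sqrt{1-s}$. The residual $f_a=\mathbb E[V_a\mid W]-Q_{t,a}(W)$ is orthogonal to polynomials of degree at most $n$. Since $Z_1$ is independent of $(V,U)$,
$$\|f_a\|_2^2=\mathbb E[f_aV_a]=\mathbb E\big[\mathbb E[f_a\mid U]\,V_a\big]\le3^{-n-1}\|f_a\|_2\|V_a\|_2 .$$
Summing over the coordinates $a$ gives
$$\mathbb E\big|\mathbb E[V\mid W]-Q_t(W)\big|^2\le9^{-n-1}R^2\le\epsilon^2. \tag{4}$$
The same bound holds for $\nu'$ and $Q'_t$.

Next we compare $Q_t$ with $Q'_t$. Since $\mathbb E|Q_t(W)|^2\le R^2$, some $v_0\in B_R$ has $\mathbb E|Q_t(\sqrt t\,v_0+Z)|^2\le R^2$. The coefficients of $Q_t(\sqrt t\,v_0+\cdot)$ in the orthonormal Hermite basis are therefore at most $R$. After expanding into monomials and undoing the shift, $v\mapsto\mathbb E|v-Q_t(\sqrt t\,v+Z)|^2$ is a polynomial of degree at most $2n$ whose coefficients have absolute sum at most $(Rdn)^{Cn}\le e^{C\Lambda^2}$. The same is true for $Q_t'$. Using optimality under each law,
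$$\begin{aligned}\mathbb E_{\nu'}|Q_t(W)-Q'_t(W)|^2&=\mathcal R_{\nu'}(Q_t)-\mathcal R_{\nu'}(Q'_t)\\&\le(\mathcal R_{\nu'}-\mathcal R_\nu)(Q_t)+(\mathcal R_\nu-\mathcal R_{\nu'})(Q_t')\le2e^{C\Lambda^2}\Delta .\end{aligned} \tag{5}$$

Let $b_t(x)$ be the projection of $Q_t(x/\sqrt t)$ onto $B_R$. Projection can only decrease the distance to $\mathbb E[V\mid W]\in B_R$. By Theorem 2.5 and (4), $\nu*\gamma$ is within $\epsilon/2$ of $\mathcal Q_b$. By (4) and (5), $\nu'*\gamma$ is within $\epsilon/2+e^{C\Lambda^2}\sqrt\Delta$ of the same law. ∎

**2) Hermite truncation of the local moments:** For $\tau\in(0,1)$ let
$$P_\tau F(v)=\mathbb EF(\sqrt{1-\tau^2}\,v+\tau z).$$
A *field* is a measurable family $(\mu_z)_{z\in\mathbb R^d}$ of measures on $B_R$, each with mass in $(0,1]$. Its *output* is $(\int\mu_z\,\gamma(dz))*\gamma$. Write $(P_\tau\mu)(v)=b(v)\bar\mu_v$, where $\bar\mu_v$ is a probability measure. We call the field *$\tau$-regular* if
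$$\int b(v)\,\mathrm{TV}(\bar\mu_v,\mathcal P)\,\gamma(dv)\le\eta .$$
The integrand is continuous, because $P_\tau\mu$ is continuous in total variation.

**Lemma 3.3.** *The $\tau$-regular fields can be divided into at most $\exp\exp(C\Lambda^3/\tau^2)$ groups such that the outputs within a group differ by at most $5\epsilon$ in $L^1$.*

*Proof.* Let $m_\alpha(z)=\int u^\alpha\,d\mu_z(u)$ for the $I\le(d+1)^{2n}$ multi-indices $|\alpha|\le2n$. These functions are bounded by $R^{2n}$, and $P_\tau$ multiplies their Hermite coefficients of degree $j$ by $(1-\tau^2)^{j/2}$. Truncating $P_\tau m_\alpha$ at degree $K=\lceil C\Lambda^2/\tau^2\rceil$ therefore changes it by at most $\eta/(4I)$ in $L^2(\gamma)$.

Round the remaining coefficients to multiples of $\eta/(4I(d+1)^K)$, and group the fields by the rounded values. There are at most $I(d+1)^K$ coefficients, so the logarithm of the number of groups is at most $e^{CK\Lambda}$.

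For two fields in one group, set
$$\Delta(v)=\sum_\alpha|P_\tau m_\alpha-P_\tau m'_\alpha|(v)+b(v)\,\mathrm{TV}(\bar\mu_v,\mathcal P)+b'(v)\,\mathrm{TV}(\bar\mu'_v,\mathcal P).$$
Its mean is at most $3\eta$, so $\Delta\le\sqrt\eta$ outside a set of measure $3\sqrt\eta$.

Fix $v$ with $\Delta(v)\le\sqrt\eta$. The index $\alpha=0$ gives $|b-b'|\le\sqrt\eta$. If $b\ge\epsilon$, then $b'\ge\epsilon/2$. In that case $\bar\mu_v$ and $\bar\mu'_v$ are within $3\sqrt\eta/\epsilon$ of two members of $\mathcal P$ whose moments differ by at most $CR^{2n}\sqrt\eta/\epsilon$. For $C_1$ large, Lemma 3.2 gives $\mathrm{TV}(\bar\mu_v*\gamma,\bar\mu'_v*\gamma)\le2\epsilon$. Whether or not $b\ge\epsilon$, it follows that
$$\|b\,\bar\mu_v*\gamma-b'\bar\mu'_v*\gamma\|_1\le\sqrt\eta+4\epsilon .$$
Since $P_\tau$ preserves Gaussian means, integration over $v$ bounds the distance between the outputs by $7\sqrt\eta+4\epsilon\le5\epsilon$. ∎

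**3) Trimming to restore the Poincaré inequality:** We call a law $\nu$ *$(\kappa,a)$-connected* if
$$\omega(\mathbb E_\nu\Psi)\le\kappa\,\mathbb E_\nu\,\omega(\Psi)+a\qquad\text{for all }\Psi=\psi*\gamma_s\text{ with }0\le\psi\le1 .$$
Every such $\Psi$ is $(2\pi s)^{-1/2}$-Lipschitz. The slack $a$ permits small, poorly attached clusters. The next lemma removes all of them at once.

**Lemma 3.4.** *Let $\kappa\ge1$.*

*(i) Every $(\kappa,a)$-connected law on $B_R$ is within $12a$ of a $(13\kappa,0)$-connected law on $B_R$.*

*(ii) If $\nu$ is $(\kappa,0)$-connected, then $C_P(\nu*\gamma_s)\le2\pi\kappa^2s$. In particular, every $(\kappa_0,0)$-connected law on $B_R$ belongs to $\mathcal P$.*

*Proof.* (i) If $a\ge1/12$, take a point mass. Otherwise let $\psi$ maximize
$$\frac1{6\kappa}\mathbb E_\nu\Psi-\mathbb E_\nu\,\omega(\Psi)\qquad\text{subject to }0\le\psi\le1,\quad\mathbb E_\nu\Psi\le\tfrac34 .$$
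A maximizer exists by weak-$*$ compactness, since weak-$*$ convergence of $\psi$ implies pointwise convergence of $\Psi$.

Put $t=\mathbb E_\nu\Psi$. Comparison with $\psi=0$ and connectedness give $t/3\le\omega(t)\le t/6+a$, so $t\le6a<1/2$. By Markov's inequality, $H=\{\Psi<\frac12\}$ has $\nu(H^c)\le12a$. We show that $\nu(\cdot\mid H)$ is $(13\kappa,0)$-connected.

Take $0\le\phi\le1$, and set $\Phi=\phi*\gamma_s$ and $\Phi_0=((1-\psi)\phi)*\gamma_s$. The claim is unchanged when $\phi$ is replaced by $1-\phi$, so we may assume $\mathbb E_\nu\Phi_0\le(1-t)/2$. Then $\psi+(1-\psi)\phi$ is feasible, and maximality gives
$$\frac1{6\kappa}\mathbb E_\nu\Phi_0\le\mathbb E_\nu\big[\omega(\Psi+\Phi_0)-\omega(\Psi)\big].$$
Outside $H$ the integrand is nonpositive. On $H$ it is at most $\min(\Phi_0,1-\Psi-\Phi_0)\le\omega(\Phi)$. Hence $\mathbb E_\nu\Phi_0\le6\kappa\,\mathbb E_\nu[\mathbf 1_H\omega(\Phi)]$.

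On $H$ we also have $\Phi\le\Psi+\Phi_0<\frac12+\Phi_0$, and therefore
$$\Phi=\omega(\Phi)+(2\Phi-1)_+\le\omega(\Phi)+2\Phi_0 .$$
It follows that $\mathbb E_\nu[\mathbf 1_H\Phi]\le(1+12\kappa)\,\mathbb E_\nu[\mathbf 1_H\omega(\Phi)]$, which proves the claim.

(ii) Under any law, $\int\omega(\Pr(f>t))\,dt=\mathbb E|f-\mathrm{med}f|$. Apply connectedness to $\psi=\mathbf 1\{f>t\}$ and integrate over $t$. Theorem 2.3, applied to each $\mathcal N(u,sI)$, then gives
$$\mathbb E_{\nu*\gamma_s}|f-\mathrm{med}f|\le\kappa\sqrt{\pi s/2}\;\mathbb E_{\nu*\gamma_s}|\nabla f| .$$
Cheeger's inequality completes the proof. ∎

### 3.1 Log-Sobolev mixing measures

The first step already covers a class of mixtures that need not come from a generator.

**Theorem 3.5.** *Let $\Lambda=\log(2d/\epsilon)$. Consider all mixtures $\nu*\gamma_{\sigma^2}$ in which the mean of $\nu$ has norm at most $\sigma d$ and the log-Sobolev or Poincaré constant of $\nu$ is at most $c\sigma^2/\Lambda$. They have a $4\epsilon$-net $\mathcal C$ with $\log|\mathcal C|\le\exp(C\Lambda^2)$.*

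*Proof.* Take $g=1$. By Markov's inequality, projecting $\nu$ onto $B_R$ changes it by at most $\epsilon$. For small $c$ the projected law lies in $\mathcal P$. Group these laws by their moments of order at most $2n$, rounded to multiples of $\eta$. Choose one mixture from each group and apply Lemma 3.2. ∎

By Theorem 2.2, this class is learnable in total variation from $\exp(C\Lambda^2)$ samples.

### 3.2 On-average bounded generators

Our main result holds at every noise level.

**Theorem 3.6.** *The class $\mathcal M(g,\epsilon)$ has an $\epsilon$-net $\mathcal C$ with*
$$\log|\mathcal C|\le N:=\exp\Big(Cg\log^6\frac{2dg}{\epsilon}\Big).$$

*Proof.* Let $J_\epsilon(T)\le\sqrt g$. Then $\mathbb E\|\nabla T\|\le\sqrt g$, and the event $\{\|\nabla T\|>\sqrt g\}$ is contained in an event of probability exactly $\epsilon$. Consequently
$$\mathbb E\big(\|\nabla T\|/\sqrt g-1\big)_+\le\epsilon. \tag{6}$$
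Theorem 2.3, applied to each coordinate, gives $\mathbb E|T|\le4d\sqrt g$. Composing $T$ with the projection onto $B_R$ thus changes its law by at most $\epsilon$, and it preserves (6). We assume from now on that $|T|\le R$, and we construct a regular field whose output is close to the mixture.

*First scale.* Let $\tau^2=s/g$. Let $\nu_z$ be the image under $T$ of $\rho=\mathcal N(\sqrt{1-\tau^2}\,z,\tau^2I)$, and define
$$a(z)=\epsilon+P_\tau\big[(\|\nabla T\|/\sqrt g-1)_+\big](z).$$
This function is finite and continuous, and $\mathbb Ea\le2\epsilon$ by (6).

Given $\Psi$, apply Lemma 2.4 to $u=\Psi\circ T$, with $A_0=\{u\le\frac14\}$, $A_1=\{u\ge\frac34\}$, and $\chi$ equal to $2u-\frac12$ clipped to $[0,1]$. Here $\tau\sqrt{\pi/2}\,|\nabla\chi|\le\|\nabla T\|/\sqrt g$ and $\rho(B)\le4\,\mathbb E_\rho\omega(u)$. Hence
$$\omega(\mathbb E_\rho u)\le\mathbb E_\rho\omega(u)+2\rho(B)+a(z)\le9\,\mathbb E_\rho\omega(u)+a(z).$$
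So $\nu_z$ is $(9,a(z))$-connected. Lemma 3.4 gives a $(117,0)$-connected law within $12a(z)$ of it.

Both $a$ and $z\mapsto\nu_z$ are continuous, so a choice made at one point remains within $13a$ on a neighborhood of that point. We can therefore choose $(117,0)$-connected laws $\tilde\nu_z$, constant on the cells of a countable Borel partition, such that
$$\mathrm{TV}(\nu_z,\tilde\nu_z)\le13a(z). \tag{7}$$

*Reweighting.* The bound (7) is useless where $a$ is large. We suppress these latents with a weight that keeps enough convexity for Theorem 2.3. Set
$$j=\lceil\log_2(36/\eta)\rceil,\qquad h(z)=\min\{1,(260\,a(z))^{-j}\},\qquad\mu_z=h(z)\,\tilde\nu_z .$$
Since $1-h\le260a$, we have $\|\mu_z-\nu_z\|_1\le286\,a(z)$. The average of $\nu_z$ is the law of $T(z)$, so the output of $\mu$ is within $C\epsilon$ of the mixture in $L^1$.

The function $a$ is $P_\tau$ of a nonnegative function. Expanding the Gaussian kernel writes it as $e^{-(1-\tau^2)|z|^2/(2\tau^2)}$ times a Laplace transform. Thus $\log a+|z|^2/(2\tau^2)$ is convex. Since $-\log h=j\max(0,\log(260a))$,
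$$-\log h(z)+j|z|^2/(2\tau^2)\quad\text{is convex}. \tag{8}$$

*Second scale.* We show that $\mu$ is $\tau_1$-regular for $\tau_1^2=\tau^2/(j+1)$. For a fixed $v$ we have $b(v)=P_{\tau_1}h(v)$ and
$$\bar\mu_v=\int\tilde\nu_z\,\rho_v(dz),\qquad\rho_v\propto h\cdot\mathcal N\big(\sqrt{1-\tau_1^2}\,v,\tau_1^2I\big).$$
By (8), $\rho_v$ satisfies the hypothesis of Theorem 2.3 with parameter $\tau$.

Given $\Psi$, let $u(z)=\mathbb E_{\tilde\nu_z}\Psi$ and $u_0(z)=\mathbb E_{\nu_z}\Psi$. The function $u_0=P_\tau(\Psi\circ T)$ is $(2\pi\tau^2)^{-1/2}$-Lipschitz. By (7), $|u-u_0|\le0.1$ on $\Omega=\{a\le1/130\}$. Apply Lemma 2.4 to $u$ and $\rho_v$, with
$$A_0=\Omega\cap\{u\le\tfrac14\},\qquad A_1=\Omega\cap\{u\ge\tfrac34\},$$
and with $\chi$ equal to $(u_0-0.35)/0.3$ clipped to $[0,1]$. Now $\tau\sqrt{\pi/2}\,|\nabla\chi|\le2$ and $\rho_v(B)\le4\,\mathbb E_{\rho_v}\omega(u)+\rho_v(\Omega^c)$. Therefore
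$$\omega(\mathbb E_{\bar\mu_v}\Psi)\le13\,\mathbb E_{\rho_v}\omega(u)+3\rho_v(\Omega^c)\le1521\,\mathbb E_{\bar\mu_v}\omega(\Psi)+3\rho_v(\Omega^c),$$
where the last step uses the connectedness of each $\tilde\nu_z$.

Since $13\cdot1521\le\kappa_0$, Lemma 3.4 places $\bar\mu_v$ within $36\rho_v(\Omega^c)$ of $\mathcal P$. Outside $\Omega$ we have $h\le2^{-j}$, so
$$b(v)\,\mathrm{TV}(\bar\mu_v,\mathcal P)\le36\,P_{\tau_1}(h\mathbf 1_{\Omega^c})(v)\le36\cdot2^{-j}\le\eta .$$

*Counting.* We have $\tau_1^{-2}=(j+1)g/s\le Cg\Lambda^3$. Lemma 3.3 divides the fields into at most $\exp\exp(Cg\Lambda^6)$ groups, and one mixture from each group gives a $C\epsilon$-net. Finally, $J_{\epsilon/C}\le CJ_\epsilon$, so $\mathcal M(g,\epsilon)\subseteq\mathcal M(C^2g,\epsilon/C)$. Applying the argument to the larger class gives an $\epsilon$-net. ∎

By (2), a first moment of the gradient norm is enough. No lower moment can replace it. For $r<1$, a step function with ramps of width $t$ has $\mathbb E\|\nabla T\|^r=O(t^{1-r})$. Every finite mixture is thus a limit of generators whose $r$-th moment tends to zero.

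**Theorem 3.7.** *Let $D$ have $k$ labels with arbitrary probabilities, and let its class-conditional laws lie in $\mathcal M(g,\epsilon)$. Set $\mathcal E=\sqrt{(kN+\log(1/\delta))/m}$.*

*(i) There is a prior $p$, depending only on $(d,k,\sigma,g,\epsilon)$, under which some posterior has $KL(q\|p)\le2kN$ and risk at most $L_D^*+4\epsilon$. With probability at least $1-\delta$, the Gibbs posterior with $\lambda=m\mathcal E$ satisfies*
$$\mathbb E_{w\sim\hat q}L_D(w)\le L_D^*+4\epsilon+C\mathcal E .$$

*(ii) There is an estimate $\hat D$ such that $\mathrm{TV}(D,\hat D)\le6\epsilon+C\mathcal E$ with probability at least $1-\delta$. On this event, every posterior over every model class satisfies*
$$\mathbb E_{w\sim q}L_D(w)\le\mathbb E_{w\sim q}L_{\hat D}(w)+6\epsilon+C\mathcal E .$$

*Proof.* Combine $k$ copies of $\mathcal C$ with an $\epsilon$-net of the label simplex of size $(C/\epsilon)^k$. This gives at most $e^{2kN}$ joint laws, one of which, $D'$, is within $2\epsilon$ of $D$. Part (ii) follows from Theorem 2.2.

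For (i), let $p$ be uniform over the Bayes classifiers of these laws. The Bayes classifier $w'$ of $D'$ has $L_D(w')\le L^*_{D'}+2\epsilon\le L_D^*+4\epsilon$. Apply Theorem 2.1 at confidence $\delta/2$, compare $\hat q$ with the point mass at $w'$, and bound $L_S(w')$ by Hoeffding's inequality. ∎

Part (ii) holds for any loss with values in $[0,1]$, and it contains no complexity term of the classifier. If the data are noiseless, the learner can add the noise itself. Part (i) then attains the best accuracy possible under Gaussian input noise.

## 4 Lower bounds

We now show that the exponent in Theorem 3.6 is correct up to logarithmic factors. In this section $\sigma=1$, the label $y\in\{\pm1\}$ is uniform, and the letter $n$ is free again. Let $\Phi$ be the standard normal distribution function and set
$$e(t)=(\cos2\pi\Phi(t),\ \sin2\pi\Phi(t)).$$
This map is $\sqrt{2\pi}$-Lipschitz, and it sends a standard Gaussian to a uniform point on the circle.

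**Lemma 4.1.** *Let $\phi(z)\in\mathbb R^M$ satisfy $\mathbb E\phi\phi^\top=I/M$. Let $A_+,A_-$ be independent standard Gaussian matrices with $M$ columns and at most $d$ rows. Let $T_y(z)=(T_0(z),\alpha(z)A_y\phi(z))$, where $T_0$ and $\alpha$ are fixed and $|\alpha|\le1$. The expected risk of any learner, averaged over $A_\pm$, is at least $\frac12-\sqrt{dm/M}$.*

*Proof.* Let $\Pi$ project onto the span of the features $\phi$ of the training latents. Give the learner all training latents and noises, the matrices $A_\pm\Pi$, and the test latent $z$. Conditionally on these, the first block of the test input does not depend on $y$. The second block is Gaussian with mean $\alpha A_y\Pi\phi$ and covariance $(1+\alpha^2|\phi-\Pi\phi|^2)I$. The laws for the two labels are thus within $\frac12|(A_+-A_-)\Pi\phi|$ in total variation. Finally, $\mathbb E|(A_+-A_-)\Pi\phi|^2\le2dm/M$. ∎

**Dependence on the gradient norm:** We hide a random embedding of a torus in a rare part of the latent space.

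**Theorem 4.2.** *There is a universal constant $C_0$ with the following property. Let $\epsilon\le1/4$, let $\ell\ge2$ be an integer with $C_0\ell\log\ell\le d$, and let $m\le\epsilon^22^\ell/(400d)$. Every learner has expected excess risk greater than $\epsilon/6$ for some pair of centered generators such that*
$$\|\nabla T_y\|^2\le C\ell\log\ell\,\log(1/\epsilon)$$
*and $\nabla T_y=0$ outside an event of probability $1.1\epsilon$.*

*Proof.* Use latent coordinates $z_0,\dots,z_\ell$. Let $\phi=e(z_1)\otimes\dots\otimes e(z_\ell)$, so that $M=2^\ell$. Let $\chi(z_0)$ equal $1$ when $\Phi(z_0)\le\epsilon$ and $0$ when $\Phi(z_0)\ge1.1\epsilon$, and let it be affine in $\Phi(z_0)$ in between. Then $|\chi'|\le C\sqrt{\log(1/\epsilon)}$. With $\beta^2=C_0\ell\log\ell$ and matrices with $d$ rows, set
$$T_y=\chi\,\beta A_y\phi/\sqrt d .$$

We first bound the gradient. View $\phi$ as a function of its $\ell$ angles. Its Jacobian $D\phi$ has orthonormal columns, each a tensor product of unit vectors. Take a grid $\mathcal G$ of mesh at most $\ell^{-2}$ in each angle, with $|\mathcal G|\le(7\ell^2)^\ell$. With probability at least $1-4|\mathcal G|e^{-d/2}\ge0.9$, both labels satisfy $|A_y\phi|\le2\sqrt d$ and $\|A_yD\phi\|\le3\sqrt d$ on the grid.

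Rounding the angles one at a time changes $A_y\phi$, and each column of $A_yD\phi$, by at most $\ell^{-1}\sup|A_y\phi|$. Hence $|A_y\phi|\le4\sqrt d$ and $\|A_yD\phi\|\le7\sqrt d$ everywhere, which gives the gradient bound.

Next consider the classifier that chooses the label maximizing $\max_{\psi\in\phi(\mathcal G)}\langle x,A_y\psi\rangle/\sqrt d$. Suppose that $\chi=1$, and treat $A_\pm$ as random.

- For the true label, the nearest grid point gives a score with mean at least $\beta/2$ and variance at most $2\beta^2/d+1\le3$.
- For the other label, the matrix is independent of $x$, and $\mathbb E|x|^2\le2d$. The positive part of its maximal score therefore has mean at most $2\sqrt{\log(2|\mathcal G|)}$.

For large $C_0$, the threshold $\beta/4$ separates the two scores with probability at least $0.9$. When $\chi=0$, the error is exactly $1/2$. The average Bayes risk is thus at most
$$\tfrac12(1-1.1\epsilon)+0.1\epsilon+0.1\epsilon=\tfrac12-0.35\epsilon .$$

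By Lemma 4.1, the average excess risk is at least $0.3\epsilon$. The excess risk never exceeds $1.1\epsilon$, because the two class laws are that close in total variation. Some pair $A_\pm$ that satisfies the gradient bound therefore has expected excess risk at least $0.19\epsilon$. ∎

**Corollary 4.3.** *Let $r\in[1,\infty]$ and $\epsilon\le1/24$, and suppose that $g=G^2/(\sigma^2\epsilon^{2/r})$ lies in $[1,d]$. Let $m^*\ge1$ be the least sample size at which some learner has expected excess risk at most $\epsilon$ on every two-class model (1) whose gradient norms $\|\nabla T_y\|$ have $L^r(\gamma)$ norm at most $G$. Then, with $\Lambda=\log(2dg/\epsilon)$,*
$$c\,g/\Lambda^2-C\Lambda\le\log m^*\le Cg\Lambda^6 .$$

*Proof.* For the upper bound, use (2) and Theorem 3.7 at accuracy $\epsilon/8$. For the lower bound, use Theorem 4.2 with $6\epsilon$ and $\ell=\lfloor cg/\Lambda^2\rfloor$. The squared $L^r$ norm of the gradient is at most $C\epsilon^{2/r}\ell\Lambda^2\le G^2$. If $\ell<2$, the claimed lower bound is negative. ∎

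**The gradient norm of the classifier:** The next result shows that the logarithms in the exponent cannot all be removed, and that the existence of a flat, accurate classifier does not help.

**Theorem 4.4.** *Let $d$ be large, $14\le g\le d^{1/40}$, and $m\le\exp(cg\log^2d)$. Every learner has expected risk at least $0.49$ on some model (1) with $\|\nabla T_y\|^2\le g+1$ that admits a function $f$ satisfying*
$$\Pr(yf(x)<1)\le0.01,\qquad\mathbb E|\nabla f(x)|^2\le d^{-1/2}.$$

*Proof.* Let $\ell=\lfloor g\log d/140\rfloor$ and $n=\lfloor d/(2\ell)\rfloor$. Divide $z\in\mathbb R^{n\ell}$ into $\ell$ blocks of size $n$. Let $u_j\in\mathbb R^{2n}$ be the unit vector that lists $e(z_i)/\sqrt n$ over block $j$. Set $\phi=u_1\otimes\dots\otimes u_\ell$, so that $M=(2n)^\ell\ge d^{0.9\ell}$. With matrices with $n$ rows, define
$$T_y(z)=(\sqrt g\,z,\ \ell^{-2}A_y\phi(z)),$$
padded with zeros. By Lemma 4.1, the average risk is at least $\frac12-o(1)$ when $m\le d^{\ell/2}$.

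Take a $1/(2\ell)$-net of each of the $\ell$ spheres. A union bound over the at most $(5\ell)^{2n\ell}$ products, followed by rounding as above, shows that with probability $1-o(1)$,
$$|A_y(v_1\otimes\dots\otimes v_\ell)|\le C\ell\sqrt n\qquad\text{for all unit vectors }v_j. \tag{9}$$
On this event $A_y\phi$ is $C\ell^{3/2}$-Lipschitz, so $\|\nabla T_y\|^2\le g+1$ for large $d$.

Write $(x',x'')$ for the two blocks of the input. Given $x'$, the coordinates $z_i$ are independent Gaussians with variance $1/(1+g)$. Hence $\bar\phi(x')=\mathbb E[\phi\mid x']$ is the tensor product of the vectors $\bar u_j=\mathbb E[u_j\mid x']$. Each $1-\langle u_j,\bar u_j\rangle$ is an average of $n$ independent variables in $[0,2]$ with mean at most $2\pi/g$. By Hoeffding's inequality, with probability $1-o(1)$,
$$\langle\phi,\bar\phi\rangle\ge(1-7/g)^\ell\ge d^{-1/10}. \tag{10}$$

Set $\Gamma=\frac12n\ell^{-2}d^{-1/10}$ and
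$$f(x)=\langle x'',(A_+-A_-)\bar\phi(x')\rangle/\Gamma .$$
Our choice of parameters gives $\ell^3n/\Gamma^2\le C\ell^8d^{-4/5}=o(d^{-1/2})$. Given $(z,x')$ satisfying (10), the variable $yf(x)$ has mean at least $2$ and variance at most $5n/\Gamma^2$ over the matrices and the remaining noise. By Chebyshev's and Markov's inequalities, the margin condition holds with probability $1-o(1)$ over $A_\pm$.

On the event (9), we have $|A_y\bar\phi|\le C\ell\sqrt n$ and $\mathbb E|x''|^2\le Cn$. The map $A_y\bar\phi$ is also $C\ell^{3/2}$-Lipschitz, since it is a Gaussian average of $A_y\phi$ centered at $\sqrt g\,x'/(1+g)$. Hence $\mathbb E|\nabla f|^2\le C\ell^3n/\Gamma^2\le d^{-1/2}$.

All required properties hold together with probability $1-o(1)$. Some pair $A_\pm$ that has them therefore gives expected risk at least $0.49$. ∎

## 5 Related work

Norm-based bounds for deep nets involve products of layer norms (Bartlett et al., 2017). Wei and Ma (2019) replace these products by Jacobian norms on the training set, and Gat et al. (2022) use population averages. These bounds concern a given network and retain a weight norm or a KL term. Our bounds concern the learning problem and involve no parametrization.

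Generated data satisfy concentration inequalities when the generator is Lipschitz (Seddik et al., 2020). Chae et al. (2023) study likelihood estimation for generators observed with Gaussian noise, with rates that deteriorate with the intrinsic dimension. Bounds for unrestricted Gaussian location mixtures are also exponential in the dimension (Saha and Guntuboyina, 2020). Zhang et al. (2022) observed that a generator fitted to the training set predicts the test error of classifiers. Theorem 3.7(ii) gives a guarantee of this kind for the minimum distance estimate.

The closest high-dimensional results impose structure of a different kind. Gatmiry et al. (2024) learn, in quasi-polynomial time, mixtures whose means lie in a few balls of constant radius. Our mixing measures may require exponentially many such balls. Baliga (2026) assumes bounded curvature of the log-density and uniformly bounded posterior covariances. That work shows that low moments then determine the law, and that learning the score at fixed noise takes $\exp(\Theta(\log^2d))$ samples. We assume neither condition. Both papers convert polynomial denoisers into total variation bounds through a diffusion, and Lemma 3.2 follows this scheme. Baliga also uses Gaussian tensors for lower bounds, including the damping by noise that appears in (10).

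Hermite truncation as a learning tool is used by Klivans et al. (2008), and Bizeul and Klartag (2025) develop polynomial regression for Lipschitz functions under log-concave laws. Fathi (2021) iterates the Poincaré inequality under moment conditions. Related estimates on derivatives of exponential tilts occur in recent work on the Kannan–Lovász–Simonovits conjecture (Balasubramanian and Kasiviswanathan, 2026; Bizeul et al., 2026). Our notion of connectedness is a form of the $s$-conductance of Lovász and Simonovits (1993), and Lemma 3.4 is a continuous analogue of expander pruning (Saranurak and Wang, 2019).

## 6 Discussion and future work

For Gaussian mixtures with a continuum of components, the on-average gradient norm of the generator takes the place of the dimension in the exponent of the sample complexity. This holds for every moment of order at least one, and the dependence on the gradient norm, the noise and the accuracy is tight up to logarithms.

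Three questions remain. First, at constant $g$ and $\epsilon$ our bounds on $\log m^*$ are of order $\log^2d$ and $\log^6d$, and we do not know the correct power. Second, the estimators are not computationally efficient, and the hardness results of Chen et al. (2022) for simple generators suggest that efficiency needs further assumptions. Third, Theorem 3.5 treats a general log-Sobolev mixing measure only when its constant is at most $c\sigma^2/\log(2d/\epsilon)$. We have not shown that a log-Sobolev inequality alone gives a quasi-polynomial bound at every fixed noise level.
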